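# An Inexact Infeasible Interior Point Method for Linear Optimization with Nearly Linearly Many PCG Iterations and Basis Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Jeiroudi and Gondzio proved an $O(n^2|\log\epsilon|)$ bound on the outer iterations of an infeasible path-following method that solves its Newton systems by conjugate gradients with a basis preconditioner. We give a randomized method of this kind and bound its total work. Consider a linear program with $m$ independent equations and $n$ variables that has a primal-dual solution. Suppose that a bound $\zeta$ on the entries of the primal solution, the dual slack and the cost vector is given. In exact real arithmetic, the method reaches average complementarity gap $\epsilon$, with proportionally small residuals, after an expected $O(m\log^{O(1)}(2n)\log(2+\zeta^2/\epsilon))$ matrix-vector products, basis solves and basis exchanges in all. It uses $O(n)$ further work per operation and $O(n)$ further storage. No condition number appears. For $n\ge 2m$ we show that the factor $m$ is optimal up to logarithms for computing a feasible, nearly optimal pair from a given central point.

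**Keywords:** Inexact Interior Point Methods, Linear Programming, Preconditioned Conjugate Gradients, Basis Exchanges.

## 1 Introduction

We consider the primal-dual pair of linear programs

$$
\begin{array}{llcll}
\min & c^Tx &\qquad& \max & b^Ty\\
\text{s.t.} & Ax=b,\ x\ge0; && \text{s.t.} & A^Ty+s=c,\ s\ge 0,
\end{array}
$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. An infeasible interior point method keeps $(x,s)>0$ and reduces

$$\xi_p=b-Ax,\qquad \xi_d=c-A^Ty-s,\qquad \mu=x^Ts/n.$$

Its iterates stay in the neighbourhood

$$\mathcal N_{-\infty}(\gamma,\beta)=\{(x,y,s):\ \|(\xi_p,\xi_d)\|/\mu\le\beta\|(\xi_p^0,\xi_d^0)\|/\mu_0,\ (x,s)>0,\ x_js_j\ge\gamma\mu\ \ \forall j\}.$$

Each Newton direction comes from a system with matrix $A\Theta A^T$, where $\Theta=XS^{-1}$, or from the equivalent augmented system. When a factorization is too expensive, one can partition $A=[B,N]$ with $B$ nonsingular and use $B$ in the preconditioned conjugate gradient (PCG) method. Convergence then depends on the singular values of the scaled tableau $\Theta_B^{-1/2}B^{-1}N\Theta_N^{1/2}$.

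The cost of such a method is naturally measured as follows. The method holds a nonsingular $m\times m$ submatrix $B$ of $[A,I]$, initially $I$. An **operation** is one of:

- a product of $A$ or $A^T$ with a vector;
- a solve with $B$ or $B^T$;
- the exchange of one column of $B$.

A PCG iteration takes $O(1)$ operations, as does an iteration of the revised simplex method. We allow $O(n)$ further arithmetic per operation, and $O(n)$ storage besides $A$ and the representation of $B$. This restriction matters: without it, $m$ products would reveal $A$ and dense linear algebra would be free.

Al-Jeiroudi and Gondzio [2] shift the PCG residual into the complementarity equations and prove that $O(n^2|\log\epsilon|)$ outer iterations suffice [2, Theorem 4.7]. That theorem counts neither PCG iterations nor the work of finding the bases. Monteiro and O'Neal [15] obtain the same outer bound, with an inner bound that depends on a condition number of $A$. The outer bound was lowered to order $n^{3/2}$ by Iida and Yamashita [10], and is of order $\sqrt n$ from a feasible start [9].

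Lee and Sidford [13] showed that $\tilde O(\sqrt m)$ linear systems suffice to halve the gap, where $\tilde O$ hides powers of $\log n$. Since conjugate gradients terminate in $m$ steps, this gives $\tilde O(m^{3/2})$ operations per halving. It is the best earlier bound free of condition numbers that we know for the count above. Schork and Gondzio [16] use column exchanges to keep the tableau entries bounded. Even if such bases were supplied at no cost, the trace argument of [18] would give $\tilde O((mn)^{1/3})$ iterations per system, and so no better than $m^{7/6}$ per halving. The methods of [6, 11, 14, 20] use dense factorizations, inverses or preconditioners. The first-order method of [7] depends polynomially on a circuit imbalance of $A$.

In this paper we reduce the total to $\tilde O(m)$ per halving. Assume that a solution exists and that $\zeta\ge\|(x^*,s^*,c)\|_\infty$ is known. Theorem 4.4 gives a randomized algorithm whose accepted iterates lie in $\mathcal N_{-\infty}(1/320,40)$ and which, in exact arithmetic, reaches $\mu\le\epsilon$ after an expected

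$$O\big(m\log^{24}(2n)\,\log(2+\zeta^2/\epsilon)\big)$$

operations. This includes all PCG iterations and all work on the basis. Up to logarithms, halving the gap thus costs no more than the finite termination bound for a single Newton system. Theorem 4.5 gives a lower bound of order $m$. The algorithm differs from that of [2]: it chooses its own starting point and follows a weighted path. We have not tried to reduce the exponent 24.

The main new ingredient is a dichotomy for a reweighted basis preconditioner. Either PCG converges in $\tilde O(\sqrt m)$ iterations, or $O(\sqrt m)$ random exchanges raise the log-determinant of the preconditioner by $\Omega(\sqrt m)$ in expectation. The exchanges must be analysed as a block, since each one alone may lower the determinant.

Several other ingredients are known. Volume as a criterion for a basis is used in [16], and Vladu [20] pays for slow iterations by improvements of a dense preconditioner. The ideas of maintaining a column sample along the path and of hiding the solver's randomness come from [14]. The outer step adapts the weighted path-following methods of [13] and of van den Brand, Lee, Sidford and Song [4]. We prove the version that we need, but do not claim its iteration count as new.

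Section 2 analyses the PCG method and the basis exchanges. Section 3 treats the inexact Newton step. Section 4 states the algorithm and proves the upper and lower bounds. Section 5 concludes.

**Conventions.** Arithmetic is exact and includes elementary functions, rounding and uniform random numbers. Products, powers and logarithms of vectors are componentwise. The vector of ones is $\mathbf 1$, and $\|g\|_v^2=\sum_jv_jg_j^2$. We put

$$\Lambda=\lceil C\ln(2n)\rceil$$

for a sufficiently large absolute constant $C$. Constants in $O(\cdot)$ are absolute and do not depend on $C$. In particular, each fixed polynomial in $n$ and $\Lambda$ that occurs below is at most $e^\Lambda$.

## 2 Convergence of the PCG method

For $\theta>0$ and $\Theta=\operatorname{diag}(\theta)$ define

$$H(\theta)=A\Theta A^T,\qquad \Pi(\theta)=\Theta^{1/2}A^TH(\theta)^{-1}A\Theta^{1/2},\qquad \ell_j(\theta)=\Pi(\theta)_{jj}.$$

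The leverage scores $\ell_j$ are the squared row norms of the projection $\Pi$, and they sum to $m$. If $A_j$ is column $j$ of $A$, then

$$\ell_j(\theta)=\max_{y\ne0}\frac{\theta_j(y^TA_j)^2}{y^TH(\theta)y}.\tag{1}$$

We use three published results.

**(F1) Norm estimation** [1]. Let $F$ have at most $n$ rows and let $0<\eta\le1/2$. Average $(Fg)_i^2$ over $O(\Lambda/\eta^2)$ independent random sign vectors $g$. With probability at least $1-e^{-3\Lambda}$, every average is within a factor $e^{\pm\eta}$ of the squared norm of row $i$. We then call the estimate *accurate*.

**(F2) Column sampling** [17, 19]. Put each index $j$ in $J$ independently with probability $p_j>0$, where $p_j\ge\min\{1,\Lambda^2\ell_j(\theta)/4\}$. Let $H_J=\sum_{j\in J}(\theta_j/p_j)A_jA_j^T$. Then $\frac12H(\theta)\preceq H_J\preceq2H(\theta)$ with probability at least $1-2me^{-\Lambda^2/32}$.

**(F3) The exchange walk** [8]. Let $Q$ have $k$ independent rows, and give each set $S$ of $k$ columns the probability $\pi(S)=\det(Q_S)^2/\det(QQ^T)$. A step of the walk removes a uniformly chosen $i\in S$. It then inserts $j$, possibly $i$ itself, with probability proportional to $\pi(S-i+j)$. If $\nu$ is the law of $S$, one step multiplies the relative entropy $\mathrm{KL}(\nu\|\pi)$ by at most $1-1/k$. This is proved in [8] for all homogeneous strongly log-concave distributions, a class that contains $\pi$.

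### 2.1 The preconditioner and the residual

The solver is given weights $\theta>0$ and a vector $v$ such that

$$\ell(\theta)\le4v,\qquad v\ge\mathbf 1/(2n),\qquad \mathbf 1^Tv\le\Lambda m/6.\tag{2}$$

It holds independent uniform numbers $U_1,\dots,U_n\in[0,1]$ and sets

$$p_j=\min\{1,\Lambda^2v_j\},\qquad J=\{j:U_j\le p_j\},\qquad \omega_j=\theta_j/p_j.$$

Its parameters are

$$\bar n=\Lambda^3m,\qquad t^2=\Lambda^2\bar n,\qquad \Gamma=32m\bar n,\qquad \kappa=\lceil\sqrt m\rceil.$$

The sample is *good* if $|J|\le\bar n$ and $\frac12H(\theta)\preceq H_J\preceq 2H(\theta)$. By (F2) and the scalar Chernoff bound, this fails with probability at most $e^{-3\Lambda}$.

We identify a basis with its index set. For a basis $B\subseteq J$, let $N=J\setminus B$ and $\Omega=\operatorname{diag}(\omega)$, and put

$$P=B\Omega_BB^T,\qquad W=\Omega_B^{-1/2}B^{-1}N\Omega_N^{1/2},\qquad G=WW^T.$$

The preconditioner is $P$, and $P^{-1}H_J$ is similar to $I+G$. A product with $W$ or $W^T$ takes $O(1)$ operations. Exchanging $i\in B$ for $j\in N$ multiplies $\det P$ by $W_{ij}^2$.

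A *request* is a pair $(\theta',f)$ with $\theta/2\le\theta'\le2\theta$ and $f\in\mathbb R^n$. An *answer* is a triple $(f_1,f_2,y)$ such that

$$A\Theta'^{1/2}f_1=0,\qquad f_2=\Theta'^{1/2}A^Ty,\qquad f_1+f_2=f-r,\qquad \|r\|\le e^{-5\Lambda}\|f\|.\tag{3}$$

Then $f_2=\Pi(\theta')(f-r)$ and $f_1=(I-\Pi(\theta'))(f-r)$. Each is therefore within $e^{-5\Lambda}\|f\|$ of the corresponding projection of $f$. The answer is *exact* if $r=0$.

We apply PCG, starting from zero, to $H(\theta')y=A\Theta'^{1/2}f$. As in [2, 15], the residual is moved onto the basic variables. At an iterate $y$ we define $f_2$ by (3) and set

$$r_B=\Theta_B'^{-1/2}B^{-1}A\Theta'^{1/2}(f-f_2),\qquad r_j=0\ \ (j\notin B),\qquad f_1=f-f_2-r.$$

The three equations in (3) then hold, and the inequality is the stopping criterion.

**Lemma 2.1.** *Assume that the sample is good, that $\|G\|\le\Gamma$, and that at most $4\kappa$ eigenvalues of $G$ exceed $16t^2$. Then PCG answers any request within $\lceil\Lambda^4\sqrt m\rceil$ iterations.*

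*Proof.* Write $H'=H(\theta')$, so that $H_J/4\preceq H'\preceq4H_J$. By the minimax principle, all but at most $4\kappa$ eigenvalues of $P^{-1}H'$ lie in $[1/4,\,4(1+16t^2)]$. The others lie above this interval and are at most $4(1+\Gamma)$.

We use the standard polynomial for large outliers [3]. Take the Chebyshev residual polynomial of the interval, and multiply it by $1-x/\lambda_i$ for each outlier $\lambda_i$. These factors have modulus at most one on the interval. Hence $4\kappa+O(t\Lambda)\le\Lambda^4\sqrt m$ iterations give

$$\|y-y_*\|_{H'}\le e^{-6\Lambda}\|y_*\|_{H'}\le e^{-6\Lambda}\|f\|,$$

where $y_*$ is the exact solution. Since $p_j\ge1/n$, we have $\omega_j\le2n\theta_j'$. Therefore

$$\|r\|^2\le2n\,(y-y_*)^TH'P^{-1}H'(y-y_*)\le8n(1+\Gamma)\|y-y_*\|_{H'}^2,$$

and (3) follows. □

### 2.2 Improving the basis

Let $q=\max\{1,\lfloor\sqrt\Gamma/t\rfloor\}$, let $T_j$ be the Chebyshev polynomials, and define

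$$\phi(x)=\frac1{q^2}\sum_{i,j=1}^qT_{|i-j|}(1-2x/\Gamma),\qquad F=I-\phi(G),\qquad \sigma=\frac{\kappa}{\Lambda\bar n}.$$

By the three-term recurrence, a product with $F$ takes $O(q)$ operations and $O(1)$ stored vectors. A **block exchange** consists of three steps.

1. Estimate the squared row norms of $F$ by (F1) with $\eta=1/2$. Draw $\kappa$ rows independently, with probabilities proportional to the estimates. Let $R\subseteq B$ be the set of rows drawn.
2. Starting from $S=R$, perform $\kappa$ steps of the walk (F3) for $Q=[I,\sqrt\sigma\,W_R]$. Here $W_R$ consists of the rows $R$ of $W$, and the columns of $Q$ are indexed by $R\cup N$. Keep the current basis equal to $(B\setminus R)\cup S$.
3. If $\det P$ has decreased, undo the exchanges.

Let $P(S)$ be the preconditioner of the basis $(B\setminus R)\cup S$. Then

$$\det(Q_S)^2=\sigma^{|S\setminus R|}\,\det P(S)/\det P(R).\tag{4}$$

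Thus the probabilities in a step of the walk are read from one row of the current tableau, and $Q$ is never formed. A block exchange takes $O(\Lambda\sqrt m)$ operations.

**Lemma 2.2.** *Assume that $|J|\le\bar n$, that $\|G\|\le\Gamma$, and that more than $4\kappa$ eigenvalues of $G$ exceed $16t^2$. Given an accurate estimate in step 1, a block exchange raises $\ln\det P$ by at least $\kappa/8$ in expectation.*

*Proof.* *The matrix $F$.* For $x=\Gamma\sin^2\vartheta$ we have

$$\phi(x)=\frac{\sin^2q\vartheta}{q^2\sin^2\vartheta},\qquad 1-\phi(x)=\frac2{q^2}\sum_{i,j}\sin^2((i-j)\vartheta)\le\frac{2x}{q^2\Gamma}\sum_{i,j}(i-j)^2\le\frac{q^2x}\Gamma.$$

The assumptions imply $\Gamma>16t^2$, so $\sqrt\Gamma/(2t)\le q\le\sqrt\Gamma/t$. Hence $0\le1-\phi(x)\le\min\{1,x/t^2\}$ on $[0,\Gamma]$, and $\phi(x)\le1/4$ on $[16t^2,\Gamma]$. It follows that

$$0\preceq F\preceq I,\qquad t^2F^2\preceq G,\qquad \|F\|_F^2\ge\tfrac9{16}\cdot4\kappa\ge2\kappa.\tag{5}$$

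*The choice of rows.* Consider one draw, and let $R'$ be the set of rows drawn earlier. Let $c_i$ be the squared distance of row $F_i$ from the span of those rows. The span has dimension less than $\kappa$ and $\|F\|\le1$, so

$$\sum_ic_i\ge\|F\|_F^2-\kappa\ge\|F\|_F^2/2.$$

Call $i$ *useful* if $c_i\ge\|F\|_F^2/(4m)$. The useful rows have total squared norm at least $\|F\|_F^2/4$. As the estimates are correct within a factor 2, a useful row is drawn with probability at least $1/16$.

Adding a new row $i$ multiplies $\det(I+\Lambda\kappa F_{R'}^TF_{R'})$ by

$$1+\Lambda\kappa F_i(I+\Lambda\kappa F_{R'}^TF_{R'})^{-1}F_i^T\ge1+\Lambda\kappa c_i.$$

A useful row is new and has $c_i\ge\kappa/(2m)$, so for it the factor is at least $1+\Lambda/2$. Put $Z=\det(QQ^T)=\det(I+\sigma G_{RR})$. From (5) and $\sigma t^2=\Lambda\kappa$ we obtain

$$\mathbb E\ln Z\ge\mathbb E\ln\det(I+\Lambda\kappa F_RF_R^T)\ge\frac\kappa{16}\ln(1+\Lambda/2).\tag{6}$$

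*The walk.* Fix $R$. Since $\pi(R)=1/Z$, the initial relative entropy is $\ln Z$. By (F3) and $|R|\le\kappa$, the final law $\nu$ satisfies $\mathrm{KL}(\nu\|\pi)\le\frac12\ln Z$. Equation (4) and Jensen's inequality give

$$
\mathbb E_\nu\ln\frac{\det P(S)}{\det P(R)}=\ln Z-\mathrm{KL}(\nu\|\pi)+\sum_S\nu(S)\ln\frac{\nu(S)}{\sigma^{|S\setminus R|}}\ \ge\ \frac12\ln Z-\ln\sum_S\sigma^{|S\setminus R|}.
$$

Moreover,

$$\sum_S\sigma^{|S\setminus R|}\le\sum_{i\ge0}\binom\kappa i\binom{\bar n}i\sigma^i\le\sum_{i\ge0}\frac{(\kappa^2/\Lambda)^i}{(i!)^2}\le e^{2\kappa/\sqrt\Lambda}.$$

By (6), the expected gain is at least $\frac\kappa{32}\ln(1+\Lambda/2)-2\kappa/\sqrt\Lambda\ge\kappa/8$. Step 3 can only increase it. □

### 2.3 A sequence of systems

A sequence $(\theta^k,v^k)$ is *admissible* if each pair satisfies (2) and

$$d^k\le\mathbf 1,\qquad (v^k)^Td^k\le\sqrt m,\qquad\text{where }\ d^k=\Big|\ln\frac{\theta^{k+1}}{\theta^k}\Big|+\Big|\ln\frac{v^{k+1}}{v^k}\Big|.\tag{7}$$

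The solver processes such a sequence with one draw of the numbers $U_j$.

**At the first pair** it restores the identity basis, by at most $m$ exchanges. Then, for $i=1,\dots,m$, it takes row $i$ of the current $B^{-1}$, say $y_i^T$. It replaces column $i$ by the column $j\in J$ that maximizes $\omega_j(y_i^TA_j)^2$.

**At each later pair** it updates $J$ and $\omega$. Each basic column that has left $J$ is exchanged for the column of $J$ with the largest scaled entry, in modulus, in its tableau row.

**At each request** it proceeds as follows.

1. Estimate the squared row norms of $W$ by (F1) with $\eta=1/2$. If an estimate exceeds $16\bar n$, exchange at an entry of largest modulus in that row and repeat this step.
2. Run at most $\lceil\Lambda^4\sqrt m\rceil$ PCG iterations. If (3) is reached, return the answer.
3. Perform a block exchange and go to step 1.

A *failure* is a sample that is not good or an estimate that is not accurate.

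**Theorem 2.3.** *Fix an admissible sequence of $K=O(\Lambda^9\sqrt m)$ pairs, with $O(\Lambda^{11})$ requests at each pair, independently of the solver's random numbers. The expected number of operations until completion or the first failure is $O(\Lambda^{24}m)$. A failure occurs with probability at most $e^{-\Lambda}$.*

*Proof.* Stop the run at the first failure, and consider

$$\Psi=\ln\det(2H(\theta))-\ln\det P.$$

When $B\subseteq J$ we have $P\preceq H_J\preceq2H(\theta)$, and so $\Psi\ge0$.

In the initial construction, the matrix with rows $y_i^T$ is unit lower triangular, and its product with the final $B$ is upper triangular. Hadamard's inequality gives

$$\det H_J\le\prod_iy_i^TH_Jy_i\le\bar n^m\prod_i\max_{j\in J}\omega_j(y_i^TA_j)^2=\bar n^m\det P.$$

Thus initially $\Psi\le m\ln(4\bar n)$.

Passing from pair $k$ to pair $k+1$ can raise $\Psi$ in three ways.

- By concavity, $\ln\det H$ rises by at most $\sum_j\ell_j(\theta^k)(\theta_j^{k+1}/\theta_j^k-1)\le8\sqrt m$.
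- The change of weights lowers $\ln\det P$ by at most $\sum_{j\in J^k}d_j^k$.
- Each forced exchange lowers $\ln\det P$ by at most $\ln(2n)$.

To see the last claim, let $i$ be the leaving column and let $y^T$ be its row of $\Omega_B^{-1/2}B^{-1}$. By (1) and $\ell_i\le p_i$,

$$1=\omega_i(y^TA_i)^2\le y^THy\le2\sum_{j\in J}\omega_j(y^TA_j)^2.$$

So some squared entry of the row, in a column of $J$, is at least $1/(2n)$.

The initial value of $\Psi$ and all its increases therefore sum to at most

$$Y=m\ln(4\bar n)+\sum_k\Big(8\sqrt m+\sum_{j\in J^k}d_j^k+|J^k\setminus J^{k+1}|\ln(2n)\Big).$$

Index $j$ leaves the sample with probability $(p_j^k-p_j^{k+1})_+\le p_j^kd_j^k$. By (7), $(p^k)^Td^k\le\Lambda^2\sqrt m$. Hence $\mathbb EY=O(\Lambda m+K\Lambda^3\sqrt m)=O(\Lambda^{12}m)$.

The gains in $\ln\det P$ made in steps 1 and 3 are nonnegative and total at most $Y$. An exchange in step 1 uses a row of squared norm above $8\bar n$, so it gains at least $\ln8$. On leaving step 1, all squared row norms are at most $32\bar n$, so $\|G\|\le\Gamma$. If step 3 is reached, Lemma 2.1 shows that the hypotheses of Lemma 2.2 hold. Each completed block exchange thus gains at least $\kappa/8$ in conditional expectation.

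The expected number of exchanges in step 1 is consequently at most $\mathbb EY$, and each costs $O(\Lambda)$ operations. The expected number of block exchanges is at most $1+8\,\mathbb EY/\kappa$. There is at most one PCG run per request and one per block exchange. The expected total is

$$O\big(\Lambda\,\mathbb EY+(K\Lambda^{11}+\mathbb EY/\kappa)\Lambda^4\sqrt m\big)=O(\Lambda^{24}m).$$

Each estimate uses fresh signs and fails with conditional probability at most $e^{-3\Lambda}$. The probability of any failure is therefore at most $(K+O(\Lambda^{24}m))e^{-3\Lambda}\le e^{-\Lambda}$. □

## 3 The inexact Newton step

In this section $(x,y,s)$ is strictly feasible. Section 4 handles infeasibility by applying Sections 2 and 3 to a bordered matrix. The weights, the mixed norm, the potential and the unequal step lengths below follow [4, 13].

Fix $\rho\in\mathbb R^n$ with $\rho\ge\mathbf 1/n$ and $\mathbf 1^T\rho\le2304m$. Put $\alpha=\Lambda^{-1}$, $\lambda=\Lambda^3$ and $h=\Lambda^{-5}$. For a path parameter $\tau>0$ define

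$$w(x,s)=\ell(x^{1-\alpha}s^{-1-\alpha})+\rho,\qquad z=\ln\frac{xs}{\tau\,w(x,s)},\qquad \Phi(z)=\sum_j\cosh(\lambda z_j).$$

A strictly feasible point is *centred* if $\Phi(z)\le e^\Lambda$. This implies $\|z\|_\infty\le2\Lambda^{-2}$.

To *round* a positive vector, we give the grid $e^{-\Lambda}\mathbb Z$ a fresh uniform shift and move the logarithm of each entry down to that grid. Rounding will keep the requests independent of the solver's random numbers. A **step** consists of the following.

1. Round $x,s$ to $\bar x,\bar s$. Give the solver the pair $\theta=\bar x/\bar s$, $v=\bar x\bar s/\tau$.
2. Estimate $\ell(\theta v^{-\alpha})$ by (F1) with $\eta=h$. This uses $O(\Lambda^{11})$ requests $(\theta v^{-\alpha},g)$, with $f_2$ in place of $\Pi g$. Add $\rho$ and round the sum to obtain $\bar w$.
3. Put $\bar z=\ln(v/\bar w)$ and $\psi=\sinh(\lambda\bar z)$. Choose $\delta$ to minimize $\psi^T\delta$ subject to $\|\delta\|_\diamond\le h$, where
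$$\|g\|_\diamond=\max\{\|g\|_\infty,\ \Lambda^2\|g\|_v\}.$$
4. Obtain an answer $(f_1,f_2,y')$ to the request $(\theta,(\bar x\bar s)^{1/2}\delta)$. Put $\Delta x=\theta^{1/2}f_1$, $\Delta s=\theta^{-1/2}f_2$ and $\Delta y=-y'$.
5. Set
$$x^+=x+(1+\alpha)\Delta x,\quad (y^+,s^+)=(y,s)+(1-\alpha)(\Delta y,\Delta s),\quad \tau^+=\tau\exp(-\Lambda^{-9}m^{-1/2}).$$

The minimizer in step 3 has the form $\delta_j=-\operatorname{sign}(\psi_j)\min\{h,a|\psi_j|/v_j\}$, and the scalar $a$ is found by sorting. By (3), the direction solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad \bar S\Delta x+\bar X\Delta s=\bar X\bar S\delta-(\bar X\bar S)^{1/2}r.$$

As in [2], the residual appears only in the basic part of the complementarity equations.

**Lemma 3.1.** *Let $D$ be the Jacobian of $\ln\omega\mapsto\ln(\ell(\omega)+\rho)$ at some $\omega>0$. Put $w=\ell(\omega)+\rho$ and $L=\alpha I-(1-\alpha^2)D$. Then for every $g$,*

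$$\|Lg\|_w\le(1-\alpha)\|g\|_w,\qquad \|Lg\|_\infty\le(1-\alpha)\|g\|_\infty+\|g\|_w.$$

*Proof.* Differentiation gives $D=\operatorname{diag}(w)^{-1}(\operatorname{diag}(\ell)-\Pi\circ\Pi)$, where $\circ$ is the entrywise product. The matrix $\Pi\circ\Pi$ is positive semidefinite and nonnegative, and has row sums $\ell$. Hence

$$0\preceq\operatorname{diag}(\ell)-\Pi\circ\Pi\preceq\operatorname{diag}(w).$$

So $D$ is self-adjoint for the $w$-inner product and has spectrum in $[0,1]$. This proves the first inequality.

The Cauchy–Schwarz inequality and $\Pi_{ji}^2\le\ell_j\ell_i$ give $|\sum_i\Pi_{ji}^2g_i|\le\ell_j\|g\|_w$. Also $|\alpha-(1-\alpha^2)\ell_j/w_j|\le1-\alpha$. These two bounds prove the second inequality. □

**Lemma 3.2.** *Let the current point be centred. Then $(\theta,v)$ satisfies (2), and the requests of the step are valid. Suppose also that $\|\ln(\bar w/w(\bar x,\bar s))\|_\infty\le2h$. Then, for any answer in step 4, the new point is centred for $\tau^+$, and (7) holds between this pair and the next.*

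*Proof.* By (1), multiplying the weights by factors within $e^{\pm a}$ changes the leverage scores by factors within $e^{\pm2a}$. Thus $v$, $w(x,s)$ and $w(\bar x,\bar s)$ agree up to factors $1+O(\Lambda^{-2})$. In particular $v\ge\mathbf 1/(2n)$ and $\mathbf 1^Tv=O(m)$, so $2^{-1/2}\le v_j^{-\alpha}\le2^{1/2}$. The requests are therefore valid, and $\ell(\theta)\le2\ell(\theta v^{-\alpha})\le4v$.

Let $u=\Delta x/\bar x$ and $u'=\Delta s/\bar s$ be given by the exact answer, and put $g=u-u'$. We have $u+u'=\delta$ and $\sum_jv_ju_ju_j'=0$. Hence

$$\|u\|_v,\ \|u'\|_v\le\|g\|_v=\|\delta\|_v\le h\Lambda^{-2}.$$

Since $v^{1/2}u'$ lies in the range of $\Pi(\theta)$,

$$|u_j'|\le(\ell_j(\theta)/v_j)^{1/2}\|u'\|_v\le2h\Lambda^{-2}.$$

So $u$, $u'$ and $g=\delta-2u'$ have $\diamond$-norm at most $(1+4\Lambda^{-2})h$. By (3), the vectors $\tilde u,\tilde u'$ given by any other answer satisfy

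$$\|\tilde u-u\|_\infty,\ \|\tilde u'-u'\|_\infty\le\sqrt n\,e^{-5\Lambda}.\tag{8}$$

In particular the new point is positive, and it is feasible.

Write $\doteq$ for equality up to a vector of $\diamond$-norm $O(h\Lambda^{-2})$. Expanding the logarithm componentwise gives $\ln(x^+/x)\doteq(1+\alpha)u$ and $\ln(s^+/s)\doteq(1-\alpha)u'$. Also $\ln(\tau^+/\tau)\mathbf 1\doteq0$. These bounds and the rounding errors give $\|d\|_\diamond=O(h)$ for the vector $d$ in (7), and (7) follows by Cauchy–Schwarz.

The increment of $\ln(xs)$ is $\doteq\delta+\alpha g$, and that of $\ln(x^{1-\alpha}s^{-1-\alpha})$ is $\doteq(1-\alpha^2)g$. Along the segment described by the latter increment, $\ell+\rho$ stays within factors $1+O(\Lambda^{-2})$ of $v$. On this segment Lemma 3.1 bounds the $\diamond$-operator norm of $L$ by $1-\alpha+O(\Lambda^{-2})$, and hence that of $D$ by $O(1)$. Integrating along the segment yields

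$$\|z^+-z-\delta\|_\diamond\le(1-\alpha+O(\Lambda^{-2}))h.\tag{9}$$

By the mean value theorem, $\Phi(z^+)-\Phi(z)=\lambda\sinh(\lambda z')^T(z^+-z)$ for some $z'$ with $\|z'-\bar z\|_\infty=O(h)$. Since $\lambda h=\Lambda^{-2}$,

$$|\sinh(\lambda z_j')-\psi_j|=O(\Lambda^{-2})(|\psi_j|+1).$$

Let $\|\cdot\|_*$ be the dual of the $\diamond$-norm. It is monotone in the moduli of the entries, $\|\mathbf 1\|_*\le n$, and $\psi^T\delta=-h\|\psi\|_*$. Therefore (9) gives

$$\Phi(z^+)-\Phi(z)\le\lambda h\big(-\alpha\|\psi\|_*+O(\Lambda^{-2})(\|\psi\|_*+n)\big)\le\tfrac12\lambda h\alpha\,(n-\|\psi\|_*).$$

If $\Phi(z)\le e^\Lambda/2$, it follows that $\Phi(z^+)\le e^\Lambda/2+n\le e^\Lambda$. Otherwise

$$\|\psi\|_*\ge\frac{\|\psi\|_1}{\|\mathbf 1\|_\diamond}\ge\frac{\Phi(z)/2-n}{O(\Lambda^2\sqrt m)}\ge n,$$

and $\Phi$ does not increase. □

## 4 Convergence of the algorithm

We now assume that there is a solution $(x^*,y^*,s^*)$ with $\|(x^*,s^*,c)\|_\infty\le\zeta$, where $\zeta>0$ is given. Lemmas 4.1 and 4.2 treat the starting point and the neighbourhood. Lemma 4.3 joins the results of Sections 2 and 3. Theorem 4.4 is the complexity result, and Theorem 4.5 is the lower bound.

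### 4.1 The starting point

Compute an estimate $\tilde\ell$ of $\ell(\mathbf 1)$ by (F1) with $\eta=1/2$. In this subsection, projections are computed exactly by running unpreconditioned conjugate gradients to termination, at $O(m)$ operations each. Put

$$v^0=64\Big(\tilde\ell+\frac mn\mathbf 1\Big),\quad \tau_0=\frac{\zeta^2n}m,\quad x^0=s^0=(\tau_0v^0)^{1/2},\quad y^0=0,\quad M=4(x^0)^Ts^0.$$

Note that $x^0=s^0\ge\zeta\mathbf 1$. To control the residuals we use the classical bordered problem [12], with data

$$\hat A=\begin{bmatrix}A&\xi_p^0&0\\-(\xi_d^0)^T&0&1\end{bmatrix},\qquad \hat b=\begin{bmatrix}b\\M-(\xi_d^0)^Tx^0\end{bmatrix},\qquad \hat c=(c,M,0).$$

Write $\hat x=(x,x_a,x_b)$, $\hat y=(y,y_b)$ and $\hat s=(s,s_a,s_b)$. A feasible point of this problem gives a point of the original problem with

$$\xi_p=x_a\xi_p^0,\qquad \xi_d=s_b\xi_d^0.\tag{10}$$

The point $\hat x^0=(x^0,1,M)$, $\hat y^0=(0,-1)$, $\hat s^0=(s^0,M,1)$ is strictly feasible.

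Let $\hat v^0=\hat x^0\hat s^0/\tau_0$. Estimate the leverage scores of $\hat A$ for the weights $(\hat x^0)^{1-\alpha}(\hat s^0)^{-1-\alpha}$ by (F1) with $\eta=h$. Define $\rho$ as $\hat v^0$ minus this estimate. We check directly that

$$\mathbf 1^Tv^0\le256m,\qquad \rho\ge\hat v^0/2.\tag{11}$$

Since $\mathbf 1^T\hat v^0=9\cdot\mathbf 1^Tv^0$, condition (11) implies the assumptions on $\rho$ made in Section 3.

**Lemma 4.1.** *If both estimates are accurate, then (11) holds and the starting point is centred for $\tau_0$.*

*Proof.* We have $v^0\ge32\ell(\mathbf 1)$ and $64m\le\mathbf 1^Tv^0\le256m$. Write $\xi=\xi_d^0=c-s^0$. Then $|\xi|\le2s^0$ and $\|\xi\|^2\le M$.

For the weights $\hat x^0/\hat s^0$, the denominator in (1) is at least $a=\|A^Ty-\xi y_b\|^2+My_b^2$, and $\|A^Ty\|^2\le2a$. For $j\le n$ the numerator satisfies

$$(A_j^Ty-\xi_jy_b)^2\le\Big(4\ell_j(\mathbf 1)+\frac{2\xi_j^2}M\Big)a\le\Big(\frac{v_j^0}8+\frac{2v_j^0}{\mathbf 1^Tv^0}\Big)a\le\frac{v_j^0}6\,a.$$

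The last two entries of $\hat v^0$ exceed 6, so all these leverage scores are at most $\hat v^0/6$. Multiplying the weights by $(\hat v^0)^{-\alpha}$ at most doubles them. This gives (11), and also $w=(1+O(h))\hat v^0$ componentwise. Hence $\Phi=O(n)\le e^\Lambda$. □

**Lemma 4.2.** *Assume (11). If $(\hat x,\hat y,\hat s)$ is centred for $\tau$, then $(x,y,s)\in\mathcal N_{-\infty}(1/320,40)$ and $\mu\le5120\,\zeta^2\tau/\tau_0$.*

*Proof.* Put $V=\mathbf 1^Tv^0$, so that $n\mu_0=\tau_0V$ and $M=4\tau_0V$. We have $w/2\le\hat x\hat s/\tau\le2w$, $w\ge\hat v^0/2$ and $\mathbf 1^Tw\le10V$. Therefore

$$x_js_j\ge16\tau m/n,\qquad \tau V/4\le n\mu\le\hat x^T\hat s\le20\tau V\le5120\,\tau m.$$

This proves $x_js_j\ge\mu/320$, the bound on $\mu$, and $\tau/\tau_0\le4\mu/\mu_0$.

Extend the solution by $x_a^*=s_b^*=y_b^*=0$ and

$$x_b^*=M-(\xi_d^0)^T(x^0-x^*),\qquad s_a^*=M-(x^*-x^0)^T(c-s^*).$$

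Both numbers are at least $M/2$, because $|x^0-x^*|\le x^0$, $|\xi_d^0|\le2s^0$ and $|c-s^*|\le2s^0$. The extended point is feasible and complementary. From $(\hat x-\hat x^*)^T(\hat s-\hat s^*)=0$ we get

$$\tfrac M2(x_a+s_b)\le\hat x^T\hat s^*+\hat s^T\hat x^*=\hat x^T\hat s\le20\tau V.$$

Thus $x_a+s_b\le10\tau/\tau_0\le40\mu/\mu_0$, and (10) completes the proof. □

An operation for $\hat A$ costs $O(1)$ operations for $A$. Indeed, let $\hat B$ be a basis of $[\hat A,I]$. Delete its last row, and the column $\xi_p^0$ if present. What remains is a set $\mathcal S$ of at most $m+1$ columns of $[A,I,0]$, of rank at least $m-1$. We keep a basis $B$ of $[A,I]$ that contains a maximal independent subset of $\mathcal S$.

Up to column order, $\hat B$ and $\operatorname{diag}(B,1)$ differ only in the last row and in at most two columns. The Woodbury formula therefore gives solves with $\hat B$ and $\hat B^T$. After an exchange in $\hat B$, at most three columns of $\mathcal S$ lie outside $B$. We exchange each of them for a column of $B$ outside $\mathcal S$ whenever there is a nonzero pivot. This restores the required property.

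### 4.2 The algorithm and its complexity

An *epoch* consists of $K=\lceil\Lambda^9\sqrt{m+1}\rceil$ steps on the bordered problem. The solver is restarted with fresh numbers $U_j$ in each epoch. An epoch divides $\tau$ by a factor between $e$ and $e^2$.

**Algorithm.**

1. Put $E=\lceil\ln(2+5120\zeta^2/\epsilon)\rceil$. Group $E$ epochs into *rounds* of $m$ epochs, the last round possibly shorter. The construction of Section 4.1 is part of the first round.
2. Perform the rounds in order. Discard a round, and repeat it with fresh random numbers, as soon as one of the following happens:
   - condition (11) fails, or an instruction cannot be carried out;
   - an iterate loses positivity or leaves $\mathcal N_{-\infty}(1/320,40)$;
   - the round exceeds a total budget of $C_1\Lambda^{24}m$ operations times its number of epochs, where $C_1$ is a large absolute constant;
   - the round is not the last, and its final point is not centred;
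   - the round is the last, and its final point has $\mu>\epsilon$.
3. Return $(x,y,s)$.

Centrality at the end of a round is tested exactly. For this we use the identity

$$\ell_j(\theta)=\theta_j\sum_i(\hat A^Te_i)_j\,(\hat A^TH(\theta)^{-1}e_i)_j,$$

where the $e_i$ are unit vectors. With exact conjugate gradients the test takes $O(m^2)$ operations and $O(n)$ storage. It is performed only after $m$ epochs.

**Lemma 4.3.** *Assume (11), and let an epoch start at a centred point. There is an event $\mathcal E$ of probability at least $1-2e^{-\Lambda}$ on which all iterates of the epoch are centred. Moreover, the number $\mathcal C$ of operations in the epoch satisfies $\mathbb E[\mathcal C\,1_{\mathcal E}]=O(\Lambda^{24}m)$.*

*Proof.* Theorem 2.3 does not apply directly, because the iterates depend on the solver's answers. Define an *ideal run* that starts from the same point and uses the same rounding shifts and the same sign vectors in step 2, but has exact answers. Stop it if a leverage estimate is inaccurate, which has probability at most $Ke^{-3\Lambda}$.

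By Lemma 3.2, the ideal iterates are centred and their pairs form an admissible sequence. These pairs and their requests do not depend on the solver's random numbers. Hence Theorem 2.3 applies when they are fed to the solver. As long as all rounded numbers in the two runs agree, the actual solver receives exactly this input.

It remains to bound the probability of a first disagreement. For two ideal iterates $i\le k$ of the epoch, orthogonality gives

$$(\hat x^i)^T\hat s^k+(\hat x^k)^T\hat s^i=(\hat x^i)^T\hat s^i+(\hat x^k)^T\hat s^k=O(m\tau_k).$$

Since $\hat x_j^k\hat s_j^k=\Omega(\tau_k/n)$, the ratios $\hat x_j^i/\hat x_j^k$ and $\hat s_j^i/\hat s_j^k$ are $O(mn)$.

Before a disagreement, the two runs have the same exact directions. By (8), the logarithms of their iterates differ by $O(Kmn^{3/2}e^{-5\Lambda})\le e^{-4\Lambda}$. By (3), their leverage estimates differ by $O(ne^{-5\Lambda})$. After $\rho$ is added, these also differ by at most $e^{-4\Lambda}$ in logarithm.

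A freshly shifted grid of mesh $e^{-\Lambda}$ separates two such logarithms with probability at most $e^{-3\Lambda}$. There are $3(n+2)K$ rounded numbers in the epoch.

Let $\mathcal E$ be the event that the ideal run is not stopped, no disagreement occurs, and the solver has no failure on the ideal input. It has the stated probability. On $\mathcal E$, Lemma 3.2 applies to every actual step, and the cost is the one bounded in Theorem 2.3. □

**Theorem 4.4.** *Let $A$ have rank $m$, let $\epsilon>0$, and let $\zeta>0$ be a given bound with $\|(x^*,s^*,c)\|_\infty\le\zeta$ for some primal-dual solution. In exact arithmetic the algorithm terminates with probability one. Its accepted iterates lie in $\mathcal N_{-\infty}(1/320,40)$, defined by the starting point of Section 4.1, and their number is*

$$O\big(\sqrt m\,\log^9(2n)\log(2+\zeta^2/\epsilon)\big).$$

*The output satisfies $\mu\le\epsilon$ and $\|(\xi_p,\xi_d)\|\le40(\epsilon/\mu_0)\|(\xi_p^0,\xi_d^0)\|$, where $64\zeta^2\le\mu_0\le256\zeta^2$. The expected total number of products, basis solves and basis exchanges is*

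$$O\big(m\log^{24}(2n)\log(2+\zeta^2/\epsilon)\big).$$

*The further work is $O(n)$ per operation, amortized, and the further storage is $O(n)$.*

*Proof.* The statements about accepted iterates and the output follow from the construction and the tests in step 2.

Consider an attempt at a round of $E'\le m$ epochs. A round other than the first starts at a centred point, with (11) in force. By Lemma 4.1, the same holds for the first round with probability at least $1-2e^{-3\Lambda}$, after $O(\Lambda^{11}m)$ operations.

Apply Lemma 4.3 to the epochs in turn. With probability at least $7/8$, the start is centred and all the events $\mathcal E$ occur. The expected cost on this joint event is $O(\Lambda^{24}mE')$, including any final centrality test. For large $C_1$, Markov's inequality shows that the joint event occurs and the budget is exceeded with probability at most $1/8$.

On the joint event all the other tests are passed, by Lemma 4.2 and the choice of $E$. Each attempt thus succeeds with probability at least $3/4$, and its cost is limited by its budget. Summing over the rounds gives $O(\Lambda^{24}mE)$ expected operations.

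Only $O(1)$ vectors and a list of $O(\sqrt m)$ exchanges are stored, since the averages in (F1) are accumulated one sample at a time. The single sort in each step is absorbed by the operations spent on that step's requests. All remaining work consists of $O(1)$ vector computations per operation. □

### 4.3 A lower bound

Consider the problems with $b=A\mathbf 1$ and $c=\mathbf 1$, for which $(\mathbf 1,0,\mathbf 1)$ lies on the central path. By orthogonality, every feasible pair satisfies

$$\mathbf 1^T(x+s)=n+x^Ts.\tag{12}$$

The task is to find a feasible pair with $x^Ts<1$.

Theorem 4.4 solves this task in $O(m\log^{25}(2n))$ expected operations. By (12) we may take $\zeta=n$, and we choose $\epsilon=1/(100n)$. Put $a=x_a\|x^0\|_\infty$ and $a'=s_b\|s^0\|_\infty$. By the proof of Lemma 4.2, both are at most $10\epsilon$ if the final point is centred. That happens with probability at least $3/4$, and we repeat the last round until $a,a'\le10\epsilon$. By (10), the vectors

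$$x'=\frac{x-x_ax^0+a\mathbf 1}{1-x_a+a},\qquad s'=\frac{s-s_bs^0+a'\mathbf 1}{1-s_b+a'}$$

are primal and dual feasible. They satisfy $x'\le x+a\mathbf 1$, $s'\le s+a'\mathbf 1$ and $x\le(1+a)x'$. With (12), this gives $x'^Ts'\le n\epsilon+21\epsilon(n+x'^Ts')$, and so $x'^Ts'<1$.

**Theorem 4.5.** *Let $m\ge60$ and $n\ge2m$. There is a distribution on the problems above with the following property. Suppose that a randomized algorithm is given $b$ and $c$, and accesses $A$ only through at most $m/20-3$ operations. Then it returns a feasible pair with $x^Ts<1$ with probability at most $1/5$, whatever further work it performs.*

*Proof.* Let $m_0=\lfloor m/20\rfloor$ and $n'=n-m$, and let $T$ be an $m_0\times n'$ standard Gaussian matrix. Take $A=[I,\ \chi\tilde T]$, where $\tilde T$ is $T$ padded with zero rows and $\chi$ is chosen below. Split $x=(x_1,x_2)$ and $s=(s_1,s_2)$ accordingly.

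Each operation can be simulated by at most one product with $T$ or $T^T$. An exchange reads the entering column, and solves then need no further access. One more product supplies $b$, and we append the product $T(\mathbf 1-x_2)$ at the end. This makes at most $m_0$ products.

We use the usual conditioning argument for Gaussian matrices, as in [5]. Let $\mathcal U$ and $\mathcal V$ be the spans of the vectors multiplied so far by $T$ and by $T^T$. Given the answers so far, the block of $T$ from $\mathcal U^\perp$ to $\mathcal V^\perp$ is standard Gaussian.

We may assume that each new vector $u$ multiplied by $T$ is a unit vector orthogonal to $\mathcal U$. At that moment $\dim(\mathcal V+T\mathcal U)<m_0$. So $Tu$ has a standard normal component in some direction orthogonal to $\mathcal V+T\mathcal U$. With probability at least $19/20$, all these components have modulus at least $1/(20m)$. With probability at least $19/20$, we also have $\|T\|\le\sqrt{20mn}$.

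Suppose that both events hold. The product of the singular values of $T$ on the final space $\mathcal U$ is then at least $(20m)^{-m}$. So the least of them is at least $\eta=(20m\sqrt{20mn})^{-m}$. Choose $\chi=6n/\eta$.

If the output is feasible and $x^Ts<1$, then (12) gives

$$\chi\|T(\mathbf 1-x_2)\|\le\|x_1-\mathbf 1\|\le3n.$$

Hence $\|\mathbf 1-x_2\|\le1/2$. Since $s_2-\mathbf 1$ lies in the row space of $T$,

$$x^Ts\ge\tfrac12\|s_2\|_1\ge\tfrac12\operatorname{dist}(\mathbf 1,\operatorname{range}T^T).$$

The projection of $\mathbf 1$ on this row space has expected squared norm $m_0\le n'/20$. With probability at least $9/10$, the distance is therefore at least $\sqrt{n'/2}>2$, which contradicts $x^Ts<1$. The three exceptional probabilities sum to $1/5$. □

By Markov's inequality, an algorithm that always succeeds at this task needs $\Omega(m)$ expected operations.

## 5 Conclusions

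We have replaced the $O(n^2|\log\epsilon|)$ bound on outer iterations in [2] by an expected $\tilde O(m\log(2+\zeta^2/\epsilon))$ bound on all PCG iterations and basis exchanges of a randomized inexact infeasible method. The result assumes a known bound $\zeta$ on a solution and on the cost vector. It rests on the fact that slow convergence of PCG yields a block of exchanges whose gain in volume pays for the wasted iterations. For $n\ge2m$ and the task of Section 4.3, the dependence on the dimensions is optimal up to logarithms.

The analysis uses exact arithmetic, in particular for the outlying eigenvalues in Lemma 2.1, and its logarithmic factors are large. The cost of a single operation depends on the sparsity of $A$ and of the bases. We make no claim about finite precision or practical running time.
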